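# Which Escalating FDI Attacks Does Exponential-Gain Secondary Control of AC Microgrids Withstand? A Square-Root Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which false data injection (FDI) attacks the adaptive secondary controller of Rajabinezhad et al. withstands, in their unsaturated setpoint model. On every leader-rooted digraph, the containment error is bounded if each attack changes by at most a constant times $(t-s)M(t)+\sqrt{M(t)}$ between times $s\le t$. Here $M$ is the attack's running maximum, taken to be at least 1. The condition is also necessary for monotonically escalating attacks of comparable sizes, provided the controller's boundary layer shrinks fast enough. If such attacks grow by a bounded factor per unit time, we determine the peak error up to constants. For example, the controller withstands $\mathrm e^{\rho t}\sin\omega t$, but it withstands a sampled-and-held $t^n$ only when $n\le2$. For smooth exponential attacks we also give an explicit ultimate bound, and an error floor caused by the controller's leakage filter.

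**Index Terms:** AC microgrids, adaptive control, containment, directed graphs, unbounded FDI attacks.

## I. Introduction

Distributed secondary control exposes an islanded microgrid to false data in its input channels, and resilient designs have addressed ever faster attack growth. Attacks with bounded derivative are treated in [2], and polynomially growing attacks in [3]. Ref. [1] uses a compensator whose gain is the exponential of an adaptive parameter. It asserts a uniformly ultimately bounded (UUB) error for every attack below an exponential envelope. The same compensator and envelope, without the leakage filter of [1], reappear in [4], [5]. Ref. [6] treats general digraphs, but the exogenous part of its attack is bounded. Funnel and barrier controllers [7], [8] take a different route, with gains that become singular at a prescribed error.

These works fix an attack class and seek a controller. We fix the controller of [1] and ask for its attack class. We know of no earlier necessary and sufficient condition for this law. The answer turns out to depend on how abruptly the attack changes. The contributions are as follows.

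• We define an abruptness index and prove that the error is bounded whenever the index is finite. This holds for all gains, on any leader-rooted digraph, with attacks of unrelated sizes at different inverters.

• We prove a matching converse for escalating attacks of comparable sizes, when the boundary layer decays fast enough. A jump at attack level $M$ may then have size $O(\sqrt M)$ and no more. In particular, the UUB theorems of [1] fail as stated, even for an attack of cubic growth.

• For growing attacks with relative rate at most $\rho$, and a vanishing boundary layer, we give an explicit ultimate bound. Under uniform tuning, exponential attacks attain it up to a factor depending only on the network. With leakage, it does not tend to zero as the adaptation gain increases.

## II. Preliminaries on the Communication Network

Consider $N$ inverters on a weighted digraph with Laplacian $\mathcal L$, pinning matrices $\mathcal G_k$ and coupling gains $c_i>0$. Put $H=\operatorname{diag}(c_i)(\mathcal L+\sum_k\mathcal G_k)$ and $h_i=H_{ii}$.

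**Assumption 1.** Every inverter is reachable from a leader.

Then $H$ is a nonsingular M-matrix: its off-diagonal entries are nonpositive and $H^{-1}\ge0$ entrywise [9]. Hence $w=H^{-1}\mathbf 1$ and $p=H^{-T}\mathbf 1$ are positive, and

$$\sum_{j\ne i}|H_{ij}|w_j=h_iw_i-1,\qquad \sum_{i\ne j}p_i|H_{ij}|=p_jh_j-1. \tag{1}$$

Such weights are a standard tool for M-matrices. Write $\|e\|=\max_i|e_i|/w_i$, $\chi=\max_ih_iw_i\ge1$ and $x_+=\max\{x,0\}$. If $\|e\|\le E$, then (1) gives

$$|(He)_i|\le2\chi E,\qquad (He)_i\ge E-h_i(Ew_i-e_i). \tag{2}$$

## III. Adaptive Secondary Control of AC Microgrids

The frequency and voltage loops have the same form, so $e$ denotes either containment error. As in the stability analysis of [1], the leader values are constant and there is no saturation. The closed loop is

$$\dot e_i=\xi_i+\Gamma_i+\mu_i,\qquad \xi=-He,\qquad \Gamma_i=\frac{K_i\xi_i}{|\xi_i|+\eta_i},\qquad K_i=\mathrm e^{\varphi_i}, \tag{3}$$

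$$\dot\varphi_i=\beta_i(|\xi_i|-\upsilon_i\psi_i),\qquad \dot{\hat\varphi}_i=\kappa_i\psi_i,\qquad \psi_i=\varphi_i-\hat\varphi_i. \tag{4}$$

The leakage term $\upsilon_i\psi_i$ is of the low-frequency learning type [10].

**Assumption 2.** We have $\beta_i,\kappa_i>0$, $\upsilon_i\ge0$ and $\psi_i(0)\ge0$. Each boundary-layer width $\eta_i(t)$ is positive, $C^1$ and nonincreasing. Each attack $\mu_i$ is measurable and locally bounded.

Both assumptions hold throughout. With $\lambda_i=\beta_i\upsilon_i+\kappa_i$,

$$\dot\psi_i=\beta_i|\xi_i|-\lambda_i\psi_i. \tag{5}$$

Thus $\psi_i\ge0$ and $\hat\varphi_i$ is nondecreasing. By (2), $\|e\|$ cannot increase while it exceeds $\max_i|\mu_i|$, so solutions exist for all time.

## IV. Problem Formulation

**Definition 1.** The *envelope* and the *abruptness index* of $\mu_i$ are

$$M_i(t)=\max\Big\{1,\sup_{[0,t]}|\mu_i|\Big\},\qquad \Lambda_i(T)=\sup_{0\le s\le t\le T}\frac{|\mu_i(t)-\mu_i(s)|}{(t-s)M_i(t)+\sqrt{M_i(t)}}.$$

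Put $\bar M=\max_iM_i$, $\Lambda=\max_i\Lambda_i$ and $\bar\eta=\max_i\eta_i$. The peak error is measured by $\mathcal E(T)=1+\sup_{[0,T]}\|e\|$.

**Definition 2.**

- $\mu_i$ is *escalating* if it never changes sign and $|\mu_i|$ is nondecreasing.
- $\mu_i$ is *$Q$-sustained*, where $Q\ge2$, if $|\mu_i(t)|\ge\max\{Q,M_i(t)/2\}$ implies that $t\ge1/Q$ and $\mu_i(s)/\mu_i(t)\ge1/Q$ on $[t-1/Q,t]$.
- The attack is *balanced* if, for some $c>0$, each $\mu_i$ is bounded or satisfies $M_i\ge c\bar M$. An attack on a single inverter is balanced.

**Lemma 1.** The signal $\mu_i$ is $Q$-sustained for all large $Q$ if (a) $\Lambda_i(\infty)<\infty$, or (b) it is escalating and $\sup_tM_i(t+1)/M_i(t)<\infty$.

***Proof:*** Take $Q>M_i(1)$, so that the times $t$ in question exceed 1. In case (a), for $s\in[t-1/Q,t]$ and large $Q$,
$$|\mu_i(t)-\mu_i(s)|\le2\Lambda_i(\infty)(Q^{-1}+Q^{-1/2})|\mu_i(t)|\le|\mu_i(t)|/2.$$
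In case (b), take $Q$ above the supremum. Then $M_i(t-1)>1$, so $|\mu_i(t-1)|=M_i(t-1)\ge|\mu_i(t)|/Q$. ∎

**Problem 1.** Decide from the attack alone whether $e$ is bounded, and find the size of $e$.

## V. The Tolerated Attacks and Stability Analysis

**Theorem 1.** If every $\mu_i$ is $Q$-sustained, then
$$\mathcal E(T)\le C(1+\Lambda(T))\qquad\text{for all }T\ge0.$$
The constant depends only on $H$, the gains, the $\eta_i(0)$, $Q$ and a bound on the initial state. In particular, by Lemma 1, $e$ is bounded under every attack with $\Lambda(\infty)<\infty$.

***Proof:*** See Appendix A. ∎

**Theorem 2.** Suppose that every $\mu_i$ is escalating and
$$I:=\int_0^\infty\bar\eta(t)\bar M(t+1)\,dt<\infty. \tag{6}$$
Then, for all $i$ and $0\le s\le t$,
$$|\mu_i(t)-\mu_i(s)|\le C\,\mathcal E(t+1)\Big((t-s)\bar M(t)+\sqrt{\bar M(t)}\Big). \tag{7}$$
The constant depends only on $H$, the gains, $I$ and a bound on the initial state.

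***Proof:*** See Appendix B. ∎

For the choice $\eta_i=\mathrm e^{-\alpha t^2}$ in the analysis of [1], condition (6) holds for every attack below an exponential envelope. For $\eta_i=\mathrm e^{-\alpha t}$, it holds when the envelope's exponent is less than $\alpha$.

**Corollary 1 (square-root criterion).** Let the attacks be escalating and satisfy (6).

1. For a balanced attack, $e$ is bounded **if and only if** $\Lambda(\infty)<\infty$.
2. If the attack is balanced and $\sup_{i,t}M_i(t+1)/M_i(t)<\infty$, there are $c,C>0$ such that
$$c\,(1+\Lambda(T-1))\le\mathcal E(T)\le C(1+\Lambda(T))\qquad(T\ge1).$$
3. Without balance, $\Lambda(\infty)<\infty$ if and only if $e$ is bounded whichever subset of the signals $\mu_i$ is injected.

***Proof:*** Bounded signals have finite index. For the other signals of a balanced attack, (7) gives $\Lambda_i(T)\le C\mathcal E(T+1)$. With Theorem 1 and Lemma 1, this proves the first two claims. For the third, use Theorem 1 in one direction and inject one signal at a time in the other. ∎

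The criterion involves neither the graph nor the gains. Intuitively, at gain level $M$ the loop reacts in time $M^{-1/2}$, so a jump of size $\Delta$ displaces the error by about $\Delta/\sqrt M$. The gains do enter the ultimate error.

**Theorem 3.** Let $\bar\eta\to0$, $\rho>0$ and $r_i=\rho(1/\beta_i+\upsilon_i/\kappa_i)$. Suppose that each $\mu_i$ is either bounded, or eventually locally absolutely continuous with $|\dot\mu_i|\le\rho|\mu_i|$ and $|\mu_i|\to\infty$.

1. For every initial state, $\limsup_{t\to\infty}\|e\|\le(16\chi+2)\max_ir_i$.
2. If some $\mu_i$ equals $\gamma_i\mathrm e^{\rho t}$ with $\gamma_i\ne0$, then $\liminf_{T\to\infty}\frac1T\int_0^T|\xi_i|\ge r_i$. Hence $\limsup\|e\|\ge r_i/(2\chi)$.
3. If $\mu_i=\gamma_i\mathrm e^{\rho t}$ with $\gamma_i>0$ for all $i$, and (6) holds, then $\frac1T\int_0^Te\to H^{-1}(r_1,\dots,r_N)^T$.

***Proof:*** See Appendix C. ∎

**Remark 1.** Leader values that vary at a bounded rate add a bounded term to $\mu_i$ in (3). This preserves finiteness of $\Lambda$, so the boundedness conclusion of Theorem 1 still holds.

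## VI. Case Studies

All conclusions in this section are analytic. We take $\eta_i=\mathrm e^{-\alpha t^2}$.

### A. Attacks generated by linear systems

Let $\mu_i$ eventually equal an output of an autonomous linear system, such as $t^k\mathrm e^{\rho t}\sin\omega t$. The translates of this output span a finite-dimensional space on which $\sup_{[-1,0]}|\cdot|$ is a norm. Therefore $|\dot\mu_i|\le CM_i$ eventually. The index is finite, and the error is bounded. For polynomial attacks, Theorem 3 applies with every $\rho>0$, so $e\to0$.

### B. Digitally generated attacks

Let $\mu_i=\gamma_if$, with the $\gamma_i$ not all zero. Write $[t]=T_s\lfloor t/T_s\rfloor$ for a hold of any period $T_s>0$. Corollary 1 gives the following orders as $T\to\infty$.

| $f(t)$ | Order of a jump at level $M$ | Order of $\mathcal E(T)$ |
|---|---|---|
| $[t]^n$, $1\le n\le2$ | $M^{1-1/n}$ | $1$ |
| $[t]^n$, $n>2$ | $M^{1-1/n}$ | $T^{n/2-1}$ |
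| $\lfloor\mathrm e^{\rho t}\rfloor$ | $1$ | $1$ |
| $\mathrm e^{\rho[t]}$ | $M$ | $\mathrm e^{\rho T/2}$ |

For example, $[t]^n-[s]^n\le nt^{n-1}(t-s+T_s)$ bounds the index above, and the last jump before $T$ bounds it below.

A held cubic lies below an exponential envelope, yet it makes the error unbounded for every tuning. This contradicts Theorems 1 and 2 of [1]. The argument there needs a bound on the logarithmic derivative of $|\mu_i|$, which an envelope does not provide.

### C. The four-inverter ring

For the frequency loop of the test system in [1], $w=(0.1,0.125,0.1,0.125)^T$, $\chi=6$ and $\beta_i=350$. Its final attack segments, continued indefinitely, satisfy Theorem 3 with $\rho=0.3$. With common filter parameters,
$$\limsup|e_i|\le3.7\,(1/350+\upsilon/\kappa).$$
By part 2 of that theorem, a term proportional to $\upsilon/\kappa$ is unavoidable for this attack class. Raising $\beta_i$ does not remove it.

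## VII. Conclusion

For balanced escalating attacks and a boundary layer satisfying (6), the exponential-gain controller keeps the error bounded exactly when the abruptness index is finite. Sufficiency needs none of these three restrictions. Under exponential attacks, a small ultimate error requires both a large $\beta_i$ and a small $\upsilon_i/\kappa_i$. We have not proved necessity for nonmonotone attacks or for one fixed unbalanced attack. We also do not claim that the factor $16\chi+2$ is optimal.

## Appendix A: Proof of Theorem 1

Write $\Lambda=\Lambda(T)$. A small $\varepsilon\in(0,1)$ is fixed at the end. Constants $c,C>0$ do not depend on $E,T,\Lambda,\varepsilon$. "Large $E$" means $E\ge C_\varepsilon(1+\Lambda)$.

Suppose that $\|e\|$ first reaches a large value $E$ at time $t_1\le T$. By the symmetry $(e,\mu)\mapsto(-e,-\mu)$, we may assume $e_i(t_1)=Ew_i$. We drop the index $i$ except on $e_i$, work on $[0,t_1]$, and derive a contradiction.

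**Step 1: the filter remembers the envelope.** Put $D=\ln M-\hat\varphi$. We claim that
$$D(t)\le C\quad\text{whenever }M(t)\ge E^{3/2}. \tag{8}$$

Let $M(t)\ge C_0E$, with $C_0$ a large constant. Choose $t'\le t$ with $|\mu(t')|\ge M(t)/2$, and put $t''=t'-1/Q\ge0$. On $[t'',t']$ the attack has one sign and $|\mu|\ge M(t)/(2Q)$.

Some $s$ in the first half of this interval has $K(s)\ge M(t)/(4Q)$. Otherwise $e_i$ would move by at least
$$\frac1{2Q}\Big(\frac{M(t)}{4Q}-2\chi E\Big)>2wE.$$
Put $\vartheta=(\kappa/\lambda)(1-\mathrm e^{-\lambda/(2Q)})\in(0,1)$. Since $\dot\psi\ge-\lambda\psi$,
$$\hat\varphi(t)\ge\hat\varphi(s)+\vartheta\psi(s)\ge(1-\vartheta)\hat\varphi(t'')+\vartheta\varphi(s).$$
Together with $M(t'')\ge M(t)/(2Q)$, this yields
$$D(t)\le(1-\vartheta)D(t'')+\ln(4Q).$$

Iterate until the envelope is below $C_0E$. Each step goes back by at least $1/Q$, so this takes a finite number $n$ of steps. Then $D(t)\le C+C(1-\vartheta)^n\ln E$. If $M(t)\ge E^{3/2}$, then $(2Q)^n\ge E^{1/2}/C_0$, so $(1-\vartheta)^n\le CE^{-c}$. This proves (8).

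**Step 2: a large residual raises the gain.** Put $a=E/2$ and $G=Ka/(a+\eta)$. This is the compensation produced by a residual of size $a$, and $K/2\le G\le K$.

Let $t$ satisfy $|\mu(t)|>G(t)$ and $M(t)\ge E^{3/2}$. Then $t\ge1/Q$, and (8) gives
$$\psi(t)\le\ln2+D(t)\le C,\qquad G(t)\ge\tfrac12\mathrm e^{\hat\varphi(t)}\ge cM(t). \tag{9}$$
By (5), $\psi\le C$ throughout $[t-1/Q,t]$. For $s$ in this interval,
$$K(s)\le K(t)\exp\Big(C(t-s)-\beta\int_s^t|\xi|\Big). \tag{10}$$
The same holds for $G$, because $\eta$ is nonincreasing. Suppose that $M(t)^{-1/2}\le\tau\le1/Q$ and that the mean of $|\xi|$ on $[t-\tau,t]$ is at least $a$. Then
$$G(t)-G(t-\tau)\ge cM(t)(1-\mathrm e^{-\beta E\tau/4})\ge c\sqrt{M(t)}\min\{E,\sqrt{M(t)}\}. \tag{11}$$

**Step 3: the gain never lags far behind the attack.** We claim that
$$|\mu|-G\le\varepsilon E\sqrt M\quad\text{on }[0,t_1]. \tag{12}$$
Suppose that (12) fails at $t$. Take $\mu(t)>0$, the other sign being symmetric, and write $M=M(t)$. Then $\sqrt M>\varepsilon E$, so Step 2 applies. Put $\tau_0=\max\{1,4w/\varepsilon\}$ and $\tau=\tau_0/\sqrt M\le1/Q$. On $[t-\tau,t]$,
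$$\mu\ge\mu(t)-2\tau_0\Lambda\sqrt M. \tag{13}$$

Assume first that the mean of $|\xi|$ there is at most $a$. Apply (10) and Jensen's inequality to the concave function $x\mapsto x/(x+\eta(t))$. The mean of $|\Gamma|$ is then at most $G(t)\mathrm e^{C\tau}\le G(t)+C\tau_0\sqrt M$. Since $a\le\sqrt M/\varepsilon$, the mean of $\dot e_i$ is at least
$$(\varepsilon E-2\tau_0\Lambda-C\tau_0-1/\varepsilon)\sqrt M>\tfrac12\varepsilon E\sqrt M\ge2wE/\tau.$$
This contradicts $|e_i|\le wE$.

The mean therefore exceeds $a$, and (11) gives
$$G(t)-G(t-\tau)\ge c\varepsilon E\sqrt M\ge2\tau_0\Lambda\sqrt M.$$
By (13), inequality (12) also fails at $t-\tau$. Repeating gives failure times that decrease by at least $M(t_1)^{-1/2}$ at each step and remain nonnegative. This is impossible, so (12) holds.

**Step 4: the error cannot reach $E$.** Since $hw\ge1$ and $E$ is large, there is a last time $t_0<t_1$ with $e_i=Ew-E/(2h)$. On $[t_0,t_1]$, (2) gives $\xi\le-a$, so $\dot e_i\le\mu-G$. Hence
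$$\frac E{2h}\le\int_{t_0}^{t_1}(\mu-G)_+. \tag{14}$$
On this interval, (5) also gives
$$\psi(t)\ge\frac{\beta E}{2\lambda}\big(1-\mathrm e^{-\lambda(t-t_0)}\big). \tag{15}$$
Divide the times with $\mu(t)>G(t)$ into three classes.

- *$M(t)<E^{3/2}$.* Here $\psi(t)\le\ln(2M(t))-\hat\varphi(0)\le C\ln E$. By (15), $t-t_0\le C(\ln E)/E$. These times contribute at most $C\sqrt E\ln E$ to (14).
- *$E^{3/2}\le M(t)\le\varepsilon E^2$.* By (9) and (15), $t-t_0\le C/E$. The contribution is at most $C\varepsilon E$.
- *$M(t)>\varepsilon E^2$.* Put $\tau=M(t)^{-1/2}$. If $t-t_0\ge\tau$, then (11) gives
$$\mu(t-\tau)-G(t-\tau)>(c\sqrt\varepsilon E-2\Lambda)\sqrt{M(t)}.$$
For small $\varepsilon$ and large $E$, this contradicts (12). So $t-t_0<M(t)^{-1/2}$. By (12) and the monotonicity of $M$, the contribution is at most $\varepsilon E$.

Thus $E/(2h)\le C\varepsilon E+C\sqrt E\ln E$. This is false for small $\varepsilon$ and large $E$. ∎

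## Appendix B: Proof of Theorem 2

We show that $K_i$ follows $|\mu_i|$ from both sides, so that the attack inherits the regularity of the gain. Fix the final time $t^*$ in (7), and put
$$E=\mathcal E(t^*+1),\qquad M=\bar M(t^*),\qquad B=E\sqrt M,\qquad \tau=M^{-1/2}.$$
Let $A\ge1$ be a large constant, chosen last. If $\sqrt M<AE$, then $|\mu_i(t^*)|\le AB$ and (7) holds. So assume $\sqrt M\ge AE$. Then $A\le B\le M/A$ and $E\tau\le1$. By (2) and (5), $|\xi_i|$, $\psi_i$ and $|\dot\varphi_i|$ are at most $CE$ on $[0,t^*+1]$.

**Step 1: lower bound on the gain.** Let $s\le t^*$ and $K_i(s)\le|\mu_i(s)|$. On $[s,s+\tau]$ we have $K_i\le K_i(s)+CB$, while $|\mu_i|$ does not decrease. Therefore
$$2w_iE\ge\tau\big(|\mu_i(s)|-K_i(s)-CB\big).$$
Since $E/\tau=B$,
$$|\mu_i|\le K_i+CB\quad\text{on }[0,t^*]. \tag{16}$$

**Step 2: excess gain forces a tiny residual.** For large $A$, all $K_i\le C\le B$ on $[0,\tau]$. Let $t^\circ\le t^*$ be maximal such that all $K_i\le3M$ on $[0,t^\circ]$. On that interval $|\dot K_i|\le CEM$. Put $\delta(s)=\bar\eta(s-\tau)(1+\bar M(s)/B)$. We claim that, for some constant $C_2\ge1$ and all $s\in[\tau,t^\circ]$,
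$$K_i(s)-|\mu_i(s)|>C_2B\quad\Longrightarrow\quad|\xi_i(s)|\le C\delta(s). \tag{17}$$
Work on $J=[s-\tau,s]$, where each $K_i$ has total variation at most $CB$.

*A moving threshold.* For $\sigma=\pm1$, put $R_{i\sigma}=K_i+\sigma\mu_i$. This is an upper bound for $\sigma(\Gamma_i+\mu_i)$, and $R_{i\sigma}\ge-CB$ by (16). The positive variation of $\ln\max\{R_{i\sigma},B\}$ on $J$ is at most $C$, for the following reasons.

- If $\sigma\mu_i\le0$, the positive variation of $R_{i\sigma}$ is at most $CB$.
- If $\sigma\mu_i\ge0$, it is at most $K_i(s)+CB$ by (16), while $\max\{R_{i\sigma},B\}\ge c(K_i(s)+B)$ on $J$.

Let $V(t)$ be the sum of the positive variations of these $2N$ logarithms on $[s-\tau,t]$. Put $b=C_1B\mathrm e^{V}$, with $C_1$ a large constant. Then $b$ is nondecreasing, $C_1B\le b\le CC_1B$, and each $\max\{R_{i\sigma},B\}/b$ is nonincreasing.

Let $\varepsilon=1/(6\chi)$. Call $(i,\sigma)$ *strong* when $R_{i\sigma}>(1+\varepsilon)w_ib$. Since $C_1w_i\ge1$, each pair is strong on an initial segment of $J$, possibly empty.

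*Switching levels.* For a strong pair, put $q=w_ib-\sigma\mu_i$. For large $C_1$,
$$K_i-q=R_{i\sigma}-w_ib\ge B,\qquad K_i+q=R_{i,-\sigma}+w_ib\ge B.$$
Define $k_{i\sigma}=\eta_iq/(K_i-|q|)$. By (3),
$$\sigma\xi_i>k_{i\sigma}\iff\sigma(\Gamma_i+\mu_i)>w_ib. \tag{18}$$

Each of $K_i\pm q$ is a monotone function plus a function of variation at most $CB$. Its reciprocal lies in $(0,1/B]$ and has one of its one-sided variations at most $C/B$. So the reciprocal has total variation at most $C/B$. Also $\sup|q|+\operatorname{Var}q\le C(B+\bar M(s))$, and $\eta_i$ is monotone. Hence, on the strong segment,
$$\sup|k_{i\sigma}|+\operatorname{Var}k_{i\sigma}\le C\delta(s). \tag{19}$$

*A Lyapunov function.* Put
$$W=\sum_{(i,\sigma)\text{ strong}}p_i(\sigma\xi_i-k_{i\sigma})_+.$$
By (18), each inverter has at most one positive term. If it has one, call the inverter *active* and let $\sigma_i$ be the corresponding sign. Otherwise put $\sigma_i=0$.

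For large $C_1$ we have $|\xi_i|\le\varepsilon w_ib$. Active inverters therefore satisfy $\sigma_i\dot e_i\ge(1-\varepsilon)w_ib$. The others satisfy $|\dot e_i|\le(1+2\varepsilon)w_ib$.

Write $\dot e=y+z$, where $y_i=\sigma_i(1-\varepsilon)w_ib$ for active $i$, and $y_i=\dot e_i$ otherwise. Then $z_j=\sigma_j|z_j|$, and (1) gives
$$\sum_ip_i\sigma_i(Hz)_i\ge\sum_j|z_j|\ge0.$$
For active $i$, (1) also gives
$$\sigma_i(Hy)_i\ge b\big[(1-\varepsilon)h_iw_i-(1+2\varepsilon)(h_iw_i-1)\big]\ge b/2.$$
Since $\dot\xi=-H\dot e$, it follows that $\sum_ip_i\sigma_i\dot\xi_i\le-p_{\min}C_1B/2$ almost everywhere on $\{W>0\}$.

For absolutely continuous $x$ and $k$ of bounded variation, the increment of $(x-k)_+$ is at most $\int\mathbf 1_{x>k}\,\dot x+\operatorname{Var}k$. A pair that ceases to be strong can only lower $W$. So, by (19), every $t'\in J$ satisfies
$$W(s)\le W(t')-\tfrac12p_{\min}C_1B\,\big|\{t\in[t',s]:W(t)>0\}\big|+C\delta(s).$$

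If $W$ vanishes somewhere in $J$, this gives $W(s)\le C\delta(s)$. Otherwise take $t'=s-\tau$, where $W\le4\chi E\sum_ip_i+C\delta(s)$. Because $B\tau=E$, the choice $C_1\ge8\chi\sum_ip_i/p_{\min}$ again gives $W(s)\le C\delta(s)$.

For large $C_2$, the premise of (17) makes both pairs $(i,\pm1)$ strong at $s$. The bound on $W(s)$ and (19) now prove (17).

**Step 3: upper bound on the gain.** Put $u=K_i-|\mu_i|$, so that $u\le B$ on $[0,\tau]$. Since $|\mu_i|$ is nondecreasing, $\ln\max\{u,C_2B\}$ can increase only through $K_i$, and only where $u>C_2B$. By (17), its rate of increase there is at most
$$\frac{\beta_i|\xi_i|K_i}{u}\le C\bar\eta(s-\tau)\Big(1+\frac{\bar M(s)}B\Big)^2\le C\bar\eta(s-\tau)\bar M(s).$$
The last step uses $1\le\bar M(s)\le B^2$. The right side has integral at most $CI$. Thus
$$K_i\le|\mu_i|+C_3B\quad\text{on }[0,t^\circ], \tag{20}$$
with $C_3$ independent of $A$. Taking $A\ge C_3$ gives $K_i\le2M$, so $t^\circ=t^*$.

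Finally, (16) and (20) give, for $s\le t^*$,
$$|\mu_i(t^*)|-|\mu_i(s)|\le K_i(t^*)-K_i(s)+CB\le CEM(t^*-s)+CB.$$
As $\mu_i$ is escalating, this is (7). ∎

## Appendix C: Proof of Theorem 3

The hypotheses give $\Lambda(\infty)<\infty$. By Theorem 1, $e$, $\xi$, $\psi$ and $\dot\varphi$ are bounded.

Consider an unbounded $\mu_i$, drop its index, and put $m=\ln|\mu|$. Then
$$\limsup(m-\varphi)\le0,\qquad\limsup(m-\hat\varphi)\le\rho/\kappa. \tag{21}$$
Indeed, $m-\varphi$ is eventually Lipschitz. If the first bound failed, $|\mu|-K$ would tend to infinity on intervals of fixed length, and $e$ would be unbounded. The second bound follows from
$$\tfrac d{dt}(m-\hat\varphi)\le\rho-\kappa(m-\hat\varphi)+\kappa(m-\varphi).$$

**Part 1.** Suppose that $E_*=\limsup\|e\|>(16\chi+2)a$ for some $a>\max_jr_j$. By symmetry, assume $\limsup e_i=E_*w_i$, and drop the index as before. Fix $E$ slightly above $E_*$ and put $G=Ka/(a+\eta)$.

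Call the region $e_i\ge Ew-E/(2h)$ the *strip*. At late times in the strip, (2) gives $\xi\le-E/2$, and so $\dot e_i\le(|\mu|-G)_+-E/2$. We claim that every interval $[t_0,t_1]$ spent in the strip satisfies
$$\int_{t_0}^{t_1}(|\mu|-G)_+\le\frac{4wEa}{E/2-a}+o(1)\qquad(t_0\to\infty). \tag{22}$$

Given (22), $e_i$ cannot remain in the strip forever. It therefore climbs from the lower edge to $E_*w-o(1)$ infinitely often, and each climb is bounded by (22). Letting $E\downarrow E_*$ gives $E_*/2-a\le8hwa$, a contradiction. It remains to prove (22).

*Bounded $\mu$.* If $\hat\varphi\to\infty$, the integrand eventually vanishes. Otherwise $\int_0^\infty\psi<\infty$, so (5) gives $\int_0^\infty|\xi|<\infty$. Then $t_1-t_0=o(1)$, and (22) follows.

*Unbounded $\mu$.* Put $d=m-\ln G$, so that $\limsup d\le0$ by (21). Fix $a'\in(r_i,a)$. At a late time $t$ with $d(t)>0$, put
$$\tau=\sqrt{2wE/(\beta a|\mu(t)|)}=o(1).$$
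By (21), $\psi(t)\le\rho/\kappa+o(1)$. By (5), the same holds on $[t-\tau,t]$. On that interval,
$$\dot\varphi\ge\beta|\xi|+\rho-\beta a',\qquad \dot d\le\beta(a'-|\xi|). \tag{23}$$

If the mean of $|\xi|$ there is at most $a$, Jensen's inequality gives, as in Appendix A,
$$|\mu(t)|\,\mathrm e^{-\rho\tau}\big(1-\mathrm e^{\beta a\tau-d(t)}\big)\le2wE/\tau+a=(1+o(1))\beta a\tau|\mu(t)|.$$
Hence $d(t)\le(2+o(1))\beta a\tau$, that is,
$$|\mu(t)|\,d(t)^2\le8wE\beta a+o(1). \tag{24}$$

If the mean exceeds $a$, then (23) gives $d(t-\tau)\ge d(t)+\beta(a-a')\tau$, and we repeat the argument at $t-\tau$. The steps are bounded below on compact intervals, and $\limsup d\le0$. So the first case occurs at some $t'=t-o(1)$. Since $d(t)\le d(t')$ and $|\mu(t)/\mu(t')|\to1$, (24) holds at every late time with $d>0$.

In the strip, (23) makes $d_+$ decrease at rate at least $\beta(E/2-a)$ until it vanishes, and it then stays zero. This takes time $o(1)$. Since $(|\mu|-G)_+\le|\mu|d_+$, the integral in (22) is at most
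$$(1+o(1))\frac{|\mu(t_0)|\,d_+(t_0)^2}{2\beta(E/2-a)}.$$
Now (24) gives (22).

**Part 2.** Integrating (4) gives
$$\int_0^T|\xi_i|=\frac{\varphi_i(T)-\varphi_i(0)}{\beta_i}+\frac{\upsilon_i}{\kappa_i}\big(\hat\varphi_i(T)-\hat\varphi_i(0)\big). \tag{25}$$
By (21), $\varphi_i(T)\ge\hat\varphi_i(T)\ge\rho T-C$. This proves the bound on the mean, and (2) gives the bound on $\|e\|$.

**Part 3.** By (20), $K_i\le\mu_i+C\mathrm e^{\rho t/2}$ for large $t$. So $\varphi_i$ and $\hat\varphi_i$ are both $\rho t+O(1)$. By (25), the mean of $|\xi_i|$ tends to $r_i$. Moreover,
$$\dot e_i\ge\mu_i\mathbf 1_{\xi_i>0}-C\mathrm e^{\rho t/2}.$$
Integrating over $[n,n+1]$ shows that $\xi_i>0$ there on a set of measure $O(\mathrm e^{-\rho n/2})$. Hence the mean of $\xi_i$ tends to $-r_i$. The claim follows from $e=-H^{-1}\xi$. ∎

## References

[1] M. Rajabinezhad, N. Shams, A. A. Khan, O. A. Beg, and S. Zuo, "Lyapunov-based resilient secondary synchronization strategy of AC microgrids under exponentially energy-unbounded FDI attacks," arXiv:2501.00480.

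[2] S. Zuo, O. A. Beg, F. L. Lewis, and A. Davoudi, "Resilient networked AC microgrids under unbounded cyber attacks," *IEEE Trans. Smart Grid*, 2020.

[3] Y. Wang, M. Rajabinezhad, and S. Zuo, "Secondary defense strategies of AC microgrids under polynomially unbounded FDI attacks and communication link faults," *IEEE Control Syst. Lett.*, 2024.

[4] M. Rajabinezhad and S. Zuo, "A unified framework for attack-resilient CLF-CBF quadratic programs for nonlinear control-affine systems," arXiv:2605.20144.

[5] J. Robinson, X. Wang, C. Ding, and S. Zuo, "Attack-resilient control of autonomous ground vehicles under malicious FDI attacks," arXiv:2612.35927.

[6] M. Nematollahi, K. Khorasani, and N. Meskin, "Resilient output containment under undisclosed leader dynamics and actuator attacks," arXiv:2606.27257.

[7] A. Ilchmann, E. P. Ryan, and C. J. Sangwin, "Tracking with prescribed transient behaviour," *ESAIM Control Optim. Calc. Var.*, 2002.

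[8] H. Obeid, L. Fridman, S. Laghrouche, and M. Harmouche, "Barrier function-based adaptive sliding mode control," *Automatica*, 2018.

[9] A. Berman and R. J. Plemmons, *Nonnegative Matrices in the Mathematical Sciences*. SIAM, 1994, ch. 6.

[10] T. Yucelen and W. M. Haddad, "Low-frequency learning and fast adaptation in model reference adaptive control," *IEEE Trans. Autom. Control*, 2013.
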